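# Minimax Regret via Multiscale Trajectory Embeddings for Kernel-Based Reinforcement Learning

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study regret minimization in episodic Markov decision processes whose transition law is the same at every step and whose value functions are modelled with a kernel. Chowdhury and Oliveira bounded the regret under an optimistic closure assumption. They asked whether that assumption can be weakened, and what the optimal dependence on the information gain $\gamma_N$ is. Assuming only closure under Bellman backups, we prove the regret bound $\tilde O(\gamma_N\sqrt{HN})$, where $H$ is the episode length and $N$ is the number of steps. There is no lower-order term. For $d$-dimensional features, a matching lower bound holds at every sample size. This determines the minimax regret of time-homogeneous linear MDPs up to logarithmic factors, where the best earlier bounds were $\tilde O(dH\sqrt N+d^7H^8)$ and $\tilde O(d^{5.5}\sqrt{HN}+d^{6.5}H)$. Our algorithm estimates no variances. It splits the Bellman error into dyadic increments along the horizon and tests each increment on trajectory segments of matching length. It also has optimal dependence on misspecification, and it lowers the exponent of $d$ in horizon-free learning of linear MDPs from $5.5$ to $1.5$. The guarantees are statistical: the planning step is not computationally efficient.

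## 1 Introduction

A reinforcement learning (RL) agent acts in an unknown Markov decision process (MDP) and is judged by its regret, the reward it loses relative to an optimal policy. When states and actions are too numerous to tabulate, the agent must generalize, and kernels are a standard way to do so. Two quantities then govern the difficulty: the effective dimension of the kernel and the planning horizon.

There is a natural benchmark for both. If only the first action of each episode matters, then $T$ episodes form a $T$-round bandit problem with payoffs in $[0,H]$. With $d$ features, its minimax regret is of order $dH\sqrt T=d\sqrt{HN}$, where $N=TH$. We show that, up to logarithms, the full planning problem costs no more than this, for every $N$.

### 1.1 Related work

For tabular MDPs, Azar et al. (2017) used the law of total variance to obtain the optimal leading term. Zhang et al. (2021) removed the polynomial dependence on $H$ for normalized returns. Zhang et al. (2024a) obtained optimal regret at every sample size when transitions depend on the step.

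For linear MDPs, Jin et al. (2020) gave an efficient algorithm, and Zanette et al. (2020) weakened the model to closure under Bellman backups. Agarwal et al. (2023) and He et al. (2023) reached the leading term $dH\sqrt N$ by variance-weighted regression, with additive terms of high degree; see also Zhao et al. (2026). That leading term is optimal for step-dependent transitions, but exceeds the bandit benchmark by $\sqrt H$. For a single transition law, Zhang et al. (2024b) obtained the right dependence on $H$ with a factor $d^{5.5}$. Zhou and Gu (2022) attained the benchmark for linear *mixture* MDPs, a different model in which the entire transition law has $d$ parameters.

For kernels, Yang et al. (2020) proved a bound involving a covering number of optimistic value functions. Chowdhury and Oliveira (2022), whose setting we adopt, avoided that term through conditional mean embeddings. They assumed that all optimistic value functions have norm at most $B_V$ in a second reproducing kernel Hilbert space (RKHS). For a normalized kernel this forces $B_V\ge H$. Vakili (2024) asked for the optimal growth in both $T$ and $H$. Hu and Simchi-Levi (2026) found the optimal exponent of $T$ for Sobolev kernels at a fixed horizon.

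| Work | Model | Regret, up to logarithms | Efficient |
|---|---|---|---|
| Chowdhury and Oliveira (2022), Thm. 2 | kernel, optimistic closure | $B_V\gamma_N\sqrt{HN}$ | yes |
| Jin et al. (2020) | linear MDP | $d^{3/2}H^{3/2}\sqrt N$ | yes |
| Zanette et al. (2020) | linear, Bellman closure | $dH^{3/2}\sqrt N$ | no |
| He et al. (2023) | linear MDP | $dH\sqrt N+d^7H^8$ | yes |
| Zhang et al. (2024b) | linear MDP | $d^{5.5}\sqrt{HN}+d^{6.5}H$ | no |
| **Theorem 2** | kernel, Bellman closure | $\gamma_N\sqrt{HN}$ | no |
| Lower bound (Theorem 4) | linear MDP | $\min\{N,d\sqrt{HN}\}$ | |

### 1.2 Contributions

A transition seen at one step carries information about the backups at all other steps. It is hard to exploit this with variance weights, because each step, and each candidate value function, has its own variance at that transition. We instead control variance over whole segments of a trajectory.

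- We construct a confidence set from a concentration inequality that is uniform over candidate value functions and needs no variance estimates (Theorem 1).
- We prove that the resulting algorithm has regret $\tilde O(\gamma_N\sqrt{HN})$ under Bellman closure (Theorem 2). To our knowledge, the rate $d\sqrt{HN}$ was not known for linear MDPs even as $N\to\infty$.
- With $d$ features and returns bounded by one, the same algorithm has regret $\tilde O(d^{3/2}\sqrt T)$ (Corollary 1).
- With misspecification $\zeta$, we identify the minimax regret for $d$ features as $\tilde\Theta(\min\{N,\ d\sqrt{HN}+\zeta\sqrt d\,N\})$ (Theorems 3 and 4).

Several ingredients are borrowed. Optimism at the initial state follows Zanette et al. (2020) and Jin et al. (2021), and testing Bellman residuals with an auxiliary function goes back to Antos et al. (2008). Features summed along a trajectory appear in Efroni et al. (2021). The dyadic decomposition is in the spirit of multilevel Monte Carlo (Giles, 2008). Our potential argument uses the uncertainty weights of He et al. (2022). The new elements are the variance inequality for horizon increments (Lemma 1), the running-sum tests, and the matching of increments to segment lengths.

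## 2 Preliminaries

**Notations.** We write $[n]=\{1,\dots,n\}$, $x_+=\max\{x,0\}$ and $\|x\|_\Lambda^2=\langle x,\Lambda x\rangle$, and we set $\operatorname{sgn}(0)=1$. The symbol $\tilde O$ hides absolute constants and factors polylogarithmic in $N$, $1/\delta$ and the norm bound $B$ introduced below. All functions and selections are taken to be measurable.

**Regret minimization in episodic MDPs.** The state space $\mathcal S$ is arbitrary, the action space $\mathcal A$ is finite but of any size, and $\mathcal Z=\mathcal S\times\mathcal A$. The reward $R:\mathcal Z\to[0,1]$ and the unknown transition law $P$ do not depend on the step. For $f:\mathcal S\to\mathbb R$, let $Pf(z)$ and $\operatorname{Var}_z(f)$ be the mean and variance of $f(s')$ under $s'\sim P(\cdot\mid z)$.

Episode $t\in[T]$ starts at a state $s_1^t$, which an adversary may choose from the history. The agent follows a policy $\pi^t$ for $H$ steps and observes each reward and next state. Let $V_h^\pi$ be the expected reward of $\pi$ from step $h$ onward, and let $V_h^\star,Q_h^\star$ be the optimal value and action-value functions. The regret is
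$$\mathcal R(N)=\sum_{t=1}^T\big[V_1^\star(s_1^t)-V_1^{\pi^t}(s_1^t)\big].$$
Let $D$ be a known bound on $\sup_sV_1^\star(s)$. We take $D=H$ except in Corollary 1.

**Value function approximation.** Let $k_\phi$ be a kernel on $\mathcal Z$ with $k_\phi(z,z)\le1$, RKHS $\mathcal H_\phi$ and feature map $\phi$. For a known offset $R_0$, put
$$\mathcal G=\{R_0+\mu:\ \|\mu\|_{\mathcal H_\phi}\le B\}.$$
One takes $R_0=R$ if the reward is known and $R_0=0$ otherwise. The Bellman operator is $\mathcal Tq=R+Pv$, where $v(s)=\max_aq(s,a)$.

**Assumption 1 (Bellman closure).** If $q\in\mathcal G\cup\{0\}$ takes values in $[0,D]$, then $\mathcal Tq\in\mathcal G$.

This holds for linear MDPs with $B=2H\sqrt d$, and whenever $R_0=R$ and $\|Pf\|_{\mathcal H_\phi}\le(B/D)\|f\|_\infty$ for all bounded $f$.

It also follows from Assumptions 1 and 2 of Chowdhury and Oliveira (2022), with $R_0=R$ and $B=B_PB_V$, where $B_P$ bounds their embedding operator. Indeed, for $q\in\mathcal G$ as above, $v$ is a uniform limit of their optimistic value functions as the bonus tends to zero. Their assumptions place the images of those functions under $P$ in the ball of radius $B_PB_V$, and RKHS balls are closed under pointwise limits. Assumption 1 imposes nothing on bonuses or on second moments.

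For $\lambda>0$, the information gain is
$$\gamma_N=\max\Big\{1,\ \sup_{z_1,\dots,z_N\in\mathcal Z}\tfrac12\log\det\big(\mathrm I+\lambda^{-1}[k_\phi(z_i,z_l)]_{i,l}\big)\Big\}.$$
We assume $2\gamma_N\le N$, since otherwise our upper bounds are trivial.

## 3 Multiscale tests of the Bellman error

In this section, in Section 4.1 and in the upper-bound proofs, we divide all rewards and values by $D$. Optimal values then lie in $[0,1]$, and $\mathcal G$ has radius $b=B/D$.

### 3.1 Dyadic increments of the value functions

We index functions by the number $n=H+1-h$ of remaining steps. Thus $q_0^\star=0$ and $q_n^\star=\mathcal Tq^\star_{n-1}$. Let $\rho\ge1$ be a known power of two such that
$$0\le q_n^\star-q_{n-1}^\star\le\rho/n\qquad(n\in[H]).\tag{1}$$
When $D=H$, **we can always take $\rho=1$.** The operator $\mathcal T$ is monotone and nonexpansive, so $0\le q_n^\star-q_{n-1}^\star\le\|q_1^\star\|_\infty\le1/H$.

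The set of candidates is
$$\mathcal F=\big\{(q_1,\dots,q_H)\in\mathcal G^H:\ q_H\le1,\ \ 0\le q_n-q_{n-1}\le\rho/n\ \text{ for all }n\big\},$$
with the convention $q_0=0$. Assumption 1 and (1) give $q^\star\in\mathcal F$. For a candidate $q$, write $v_n(s)=\max_aq_n(s,a)$, and let $e_n=q_n-\mathcal Tq_{n-1}$ be its Bellman error.

Let $L=1+\lfloor\log_2H\rfloor$. For $0\le j<L$, *band* $j$ consists of the indices $n\in[H]$ with $2^j\le n<2^{j+1}$. Put $W_j=\max\{1,2^j/\rho\}$. Every candidate satisfies
$$0\le v_n-v_{n-1}\le1/W_j\qquad\text{for $n$ in band $j$.}\tag{2}$$

The *width* $w_n$ of an index $n$ in band $j$ is the largest power of two that divides $n$ and is at most $W_j$. Its *scale* is the pair $(j,w_n)$, and we put $\sigma_n^2=w_n/W_j\le1$. There are at most $L^2$ scales.

Call $n$ a *root* if $w_n=W_j$. Otherwise its *parent* is $n^-=n-w_n$, which lies in the same band and has larger width. Define
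$$(f_n,g_n)=\begin{cases}(v_{n-1},\ q_n-R)&\text{if $n$ is a root},\\ (v_{n-1}-v_{n^--1},\ q_n-q_{n^-})&\text{otherwise},\end{cases}\qquad\Delta_n=g_n-Pf_n.$$
By (2), $0\le f_n\le\sigma_n^2$. Moreover, $\Delta_n=e_n$ at a root and $\Delta_n=e_n-e_{n^-}$ elsewhere.

Let $\operatorname{anc}(n)$ be the chain of successive parents from $n$ to a root, including both ends. Its elements have distinct widths, so there are at most $L$ of them, and
$$e_n=\sum_{m\in\operatorname{anc}(n)}\Delta_m,\qquad m\le n<m+w_m\quad\text{for all }m\in\operatorname{anc}(n).\tag{3}$$

The next lemma bounds the variance of an increment by a quantity that telescopes along trajectories. It holds for every action, so it applies to data collected by any policy at any step.

**Lemma 1 (Variance of increments).** Fix $q\in\mathcal F$ and $n$ in band $j$. Put
$$\nu_n(z)=\frac{\operatorname{Var}_z(f_n)}{\sigma_n^2}+\operatorname{Var}_z(v_{n-1}),\qquad\Psi_n=\frac{f_n^2}{\sigma_n^2}+v_{n-1}^2-4v_{n-1}.$$
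Then $-3\le\Psi_n\le1$. For every $z=(s,a)$, we have $\operatorname{Var}_z(\Psi_n)\le32\,\nu_n(z)$ and
$$\nu_n(z)\le P\Psi_n(z)-\Psi_n(s)+\frac6{W_j}+8\sum_{m\in\operatorname{anc}(n)}|\Delta_m(z)|.$$

### 3.2 Sample tests on trajectory segments

We first fix a finite family of test functions.

**Lemma 2 (Finite net).** Let $\varepsilon=4b\sqrt{\lambda\gamma_N/N}+1/N$. The ball of radius $b$ in $\mathcal H_\phi$ contains a set $\mathcal N$ with $\log|\mathcal N|\le3\gamma_N\log(1+2bN)$ such that every element of $\mathcal G$ is within $\varepsilon$ of $R_0+\mathcal N$ in the supremum norm.

Let $\mathcal U=\{\mu_1-\mu_2+\mu_3-\mu_4:\mu_l\in\mathcal N\}$. By Assumption 1, each $e_n$ is a difference of two elements of $\mathcal G$. Hence every $\Delta_n$ is within $4\varepsilon$ of some $u\in\mathcal U$. For $\delta\in(0,1)$, set
$$\iota=\log(6H|\mathcal N|^6/\delta),\qquad\xi=NH\varepsilon^2,\qquad\beta=700(L\iota+\xi).$$

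Number all steps chronologically, and let $z_i=(s_i,a_i)$ and $s_i'$ be the state-action pair and next state at step $i$. A *block* of scale $(j,w)$ is the set of steps of one episode whose number of remaining steps lies in $[m,m+w)$, where $m$ is a multiple of $w$ in band $j$. Each episode has at most $2^j/w$ such blocks, each made of at most $w$ consecutive steps.

Let $\mathcal I_{t,n}$ be the set of all blocks from episodes before $t$ that have the scale of $n$. For a function $u$ on $\mathcal Z$, define
$$|u|_I=\sum_{i\in I}|u(z_i)|,\qquad J_{t,n}(u)=\sum_{I\in\mathcal I_{t,n}}\chi\Big(\frac{|u|_I}{\sigma_n}\Big),\qquad\chi(x)=\int_0^x\min\{1,y\}\,dy.$$
Thus $J_{t,n}$ adds up the errors within each block and then applies the Huber loss $\chi$.

A step $i$ of a block $I\in\mathcal I_{t,n}$ receives the weight
$$\alpha_i=\operatorname{sgn}(u(z_i))\,c_i,\qquad c_i=\min\Big\{1,\ \frac1{\sigma_n}\sum_{l\in I,\ l\le i}|u(z_l)|\Big\}.$$
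These weights depend on $n$ and $u$. They are known before $s_i'$ is drawn, and $c_i$ is nondecreasing within a block. The confidence set is
$$\mathcal C_t=\Big\{q\in\mathcal F:\ \frac1{\sigma_n}\sum_{I\in\mathcal I_{t,n}}\sum_{i\in I}\alpha_i\big(g_n(z_i)-f_n(s_i')\big)\le\frac14J_{t,n}(u)+\beta\quad\forall n\in[H],\ u\in\mathcal U\Big\}.\tag{4}$$
The tests use $R$ only at visited pairs, where it has been observed.

### 3.3 Concentration of the test statistics

**Theorem 1 (Multiscale confidence set).** Under Assumption 1 and (1), with probability at least $1-\delta/2$, the following hold for all $t\in[T]$.

(a) $q^\star\in\mathcal C_t$.

(b) For every $q\in\mathcal C_t$ and $n\in[H]$, there is $u\in\mathcal U$ with $\|u-\Delta_n\|_\infty\le4\varepsilon$ and $J_{t,n}(u)\le17\beta$.

**Remark 1.** A least-squares confidence set controls $\sum_i\Delta_n(z_i)^2$. For small errors, Theorem 1 controls $\sigma_n^{-2}\sum_I\big(\sum_{i\in I}|\Delta_n(z_i)|\big)^2$ with essentially the same radius. This quantity can be larger by a factor of order $H$.

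**Proof sketch of Theorem 1.** When $u$ approximates $\Delta_n$, the signal in (4) is at least about $J_{t,n}(u)$. The noise is a martingale with variance at most $\sum_ic_i^2\nu_n(z_i)$. Because $c_i$ is nondecreasing, summation by parts in Lemma 1 bounds this variance by $O(L)$ times the losses of $u$ and of the candidate's own increments. Taking the largest such loss closes the inequality. Appendix B.1 has the full proof.

## 4 RL exploration using trajectory embeddings

### 4.1 The Multiscale Trajectory Embedding RL (MTE-RL) algorithm

The agent follows the surviving candidate that promises the most from the initial state.

> **Algorithm 1: MTE-RL**
>
> **Input:** kernel $k_\phi$, offset $R_0$, constants $B,D,\rho,T$, parameters $\lambda,\delta$.
>
> For episodes $t=1,\dots,T$:
> 1. Observe $s_1^t$ and form $\mathcal C_t$ by (4). If it is empty, use $\mathcal F$ in its place.
> 2. Choose $q^t\in\mathcal C_t$ that maximizes $v_H(s_1^t)$ to within $1/T$.
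> 3. For $h=1,\dots,H$, play $a_h^t\in\arg\max_aq^t_{H+1-h}(s_h^t,a)$.

**Computational complexity of MTE-RL.** Step 2 is a nonconvex problem with exponentially many constraints. As with the algorithms of Zanette et al. (2020) and Zhang et al. (2024b), we know of no polynomial-time implementation.

### 4.2 Regret bound for MTE-RL

**Theorem 2 (Cumulative regret of MTE-RL).** Under Assumption 1 and (1), with probability at least $1-\delta$,
$$\mathcal R(N)\le25\,DL^2\sqrt{\rho\beta\gamma_NT}.\tag{5}$$
In particular, with $D=H$ and $\rho=1$, Assumption 1 alone gives
$$\mathcal R(N)=\tilde O\Big(\gamma_N\sqrt{(H+\lambda B^2)N}\Big).$$
For $\lambda=H/B^2$, this is $\tilde O(\gamma_N\sqrt{HN})$.

For linear and squared exponential kernels, $\lambda$ affects $\gamma_N$ only logarithmically. The regret is therefore $\tilde O(d\sqrt{HN})$ with $d$ features. For the squared exponential kernel on a compact Euclidean domain of fixed dimension, it is $\sqrt{HN}$ times a polylogarithmic factor.

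**Conversion to PAC guarantee.** Suppose there are $d$ features and a fixed initial state. After $T=\tilde O(d^2H^2/\epsilon^2)$ episodes, the uniform mixture of $\pi^1,\dots,\pi^T$ is $\epsilon$-optimal with high probability. This holds over the whole range $\epsilon\in(0,H]$.

The parameter $\rho$ also covers sparse rewards, where a single step may carry the entire return.

**Corollary 1 (Horizon-free regret).** Suppose that $\sup_sV_1^\star(s)\le1$, that $\dim\mathcal H_\phi=d$, and that Assumption 1 holds with $D=1$. Then (1) holds with some known $\rho\le4(d+1)$. With $\lambda=1/(HB^2)$, MTE-RL has regret $\tilde O(d^{3/2}\sqrt T)$ with probability at least $1-\delta$.

**Remark 2.** Zhang et al. (2024b) proved $\tilde O(d^{5.5}\sqrt T+d^{6.5})$ for linear MDPs with returns bounded by one. The estimate $\rho=O(d)$ is essentially their bound on the total variation of the optimal values along the horizon.

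**Proof sketch of Theorem 2.** Optimism bounds the regret by the Bellman errors along the played trajectories. By (3), these split into increments, each of which is a fixed function throughout one block. We embed that block in the RKHS as a signed sum $\sum_{i\in I}\pm\phi(z_i)$.

By Theorem 1, the blocks of scale $(j,w)$ behave like $T2^j/w$ rounds of a kernel bandit with noise variance $w/W_j$. Their cost is about
$$\gamma_N\sqrt{\frac w{W_j}\cdot\frac{T2^j}w}\le\gamma_N\sqrt{\rho T}.$$
The width cancels, and there are at most $L^2$ scales. Appendix B.2 has the full proof.

### 4.3 Robustness to model misspecification

In the original reward units, let $\mathcal G_\zeta$ be the set of functions within $\zeta$ of some element of $\mathcal G$ in the supremum norm.

**Assumption 2 (Approximate Bellman closure).** If $q\in\mathcal G_\zeta\cup\{0\}$ takes values in $[0,H]$, then $\mathcal Tq\in\mathcal G_\zeta$.

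For example, the $\zeta_0$-approximate linear MDPs of Jin et al. (2020) satisfy this with $\zeta=O(H\zeta_0)$. Given $\zeta$, we run MTE-RL with $\mathcal G_\zeta$ in place of $\mathcal G$ and $\varepsilon+\zeta/H$ in place of $\varepsilon$.

**Theorem 3 (Cumulative regret under misspecification).** Under Assumption 2, with $\lambda=H/B^2$ and probability at least $1-\delta$,
$$\mathcal R(N)=\tilde O\big(\gamma_N\sqrt{HN}+\zeta\sqrt{\gamma_N}\,N\big).$$

### 4.4 Optimality of the regret bounds

The next result adapts standard bandit constructions (Dani et al., 2008; Du et al., 2020; Lattimore et al., 2020).

**Theorem 4 (Lower bound).** There is an absolute constant $c>0$ with the following property. Let $d\ge4$, $H\ge2$, $T\ge1$, $B\ge2H$ and $\zeta\in[0,1]$. For every algorithm there is an MDP with $d$ features, known reward and fixed initial state that satisfies Assumption 2 and on which
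$$\mathbb E\,\mathcal R(N)\ge c\min\Big\{N,\ d\sqrt{HN}+\zeta N\sqrt{d/\log(2N)}\Big\}.$$
For $\zeta=0$, it can be taken to be a linear MDP with three states.

Since $\mathcal R(N)\le N$ always holds, Theorems 3 and 4 show that the minimax regret is
$$\tilde\Theta\big(\min\{N,\ d\sqrt{HN}+\zeta\sqrt d\,N\}\big)$$
throughout this range of parameters.

**Remark 3.** Linear dependence on $\gamma_N$ is thus unavoidable in a bound that covers all kernels. Particular kernels admit better rates in $T$, as Hu and Simchi-Levi (2026) show for Sobolev kernels.

**Remark 4.** Theorem 3 of Chowdhury and Oliveira (2022) has a misspecification term $\zeta N$, under a different hypothesis. Its proof takes the kernel ridge weights to be nonnegative, which is not true in general. Under Assumption 2, the factor $\sqrt{\gamma_N}$ cannot be removed.

## 5 Conclusion

With a single transition law and Bellman closure, episodic RL has the same worst-case regret, up to logarithms, as a bandit with one decision per episode. This holds at every sample size and requires neither optimistic closure nor a model of the variances.

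Two questions remain. We do not know whether the rate can be attained in polynomial time, so the computational part of Chowdhury and Oliveira's question is not answered here. For sparse rewards, a factor $\sqrt d$ separates Corollary 1 from the bandit lower bound.

## Appendix A. A finite net for the RKHS ball

We prove Lemma 2 by greedy point selection, a device also used by Takemori and Sato (2021).

Start from $M_0=\lambda\mathrm I$. For $i\in[N]$, choose $\bar z_i$ so that $\|\phi(\bar z_i)\|^2_{M_{i-1}^{-1}}$ is at least half its supremum over $\mathcal Z$, and set $M_i=M_{i-1}+\phi(\bar z_i)\otimes\phi(\bar z_i)$. Let $r=\sup_z\|\phi(z)\|^2_{M_N^{-1}}$. The determinant lemma gives
$$2\gamma_N\ge\sum_{i=1}^N\log\big(1+\|\phi(\bar z_i)\|^2_{M_{i-1}^{-1}}\big)\ge N\log(1+r/2).$$
Since $2\gamma_N\le N$ and $e^x-1\le2x$ on $[0,1]$, we get $r\le8\gamma_N/N$.

Let $E$ be the span of the eigenvectors of $M_N-\lambda\mathrm I$ with eigenvalue above $\lambda$. Each contributes at least $\log2$ to the log-determinant, so $\dim E\le3\gamma_N$. On the invariant subspace $E^\perp$ we have $M_N\preceq2\lambda\mathrm I$. Hence the component of any $\phi(z)$ in $E^\perp$ has squared norm at most $2\lambda r\le16\lambda\gamma_N/N$.

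Projecting a function of norm at most $b$ onto $E$ therefore changes its values by at most $4b\sqrt{\lambda\gamma_N/N}$. Take $\mathcal N$ to be a $(1/N)$-net of the ball of radius $b$ in $E$, of size at most $(1+2bN)^{\dim E}$. ∎

## Appendix B. Proofs of the main results

### B.1 Proof of Theorem 1

**Proof of Lemma 1.** Write $f=f_n$, $v=v_{n-1}$, $\sigma=\sigma_n$ and $W=W_j$. The map $x\mapsto x^2/\sigma^2$ is 2-Lipschitz on $[0,\sigma^2]$, with values in $[0,1]$. The map $x\mapsto x^2-4x$ is 4-Lipschitz on $[0,1]$, with values in $[-3,0]$. This gives the range of $\Psi_n$, and
$$\operatorname{Var}_z(\Psi_n)\le8\operatorname{Var}_z(f)+32\operatorname{Var}_z(v)\le32\,\nu_n(z).$$

Put $G=v_n(s)-q_n(z)+R(z)$, which is nonnegative. We also have $G=v_n(s)-Pv(z)-e_n(z)$, so (2) gives
$$v(s)-Pv(z)\le G+|e_n(z)|,\qquad G\le v(s)-Pv(z)+\frac1W+|e_n(z)|.\tag{6}$$
If $n$ is not a root, then $q_{n^-}(z)\le v_{n^-}(s)$ and (2) give
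$$\begin{aligned}f(s)-Pf(z)&=\big[v_{n-1}(s)-q_n(z)\big]+\big[q_{n^-}(z)-v_{n^--1}(s)\big]+\Delta_n(z)\\&\le G+\frac1W+|\Delta_n(z)|.\end{aligned}$$
At a root, the same upper bound follows from (6).

Any function $F$ with values in $[0,r]$ satisfies
$$\operatorname{Var}_z(F)\le P(F^2)(z)-F(s)^2+2r\big(F(s)-PF(z)\big)_+.$$
Apply this to $f$ with $r=\sigma^2$ and to $v$ with $r=1$. With $\Phi=f^2/\sigma^2+v^2$, we obtain
$$\nu_n(z)\le P\Phi(z)-\Phi(s)+4G+\frac2W+2|\Delta_n(z)|+2|e_n(z)|.$$
The second inequality in (6) bounds the right side by
$$P\Psi_n(z)-\Psi_n(s)+\frac6W+2|\Delta_n(z)|+6|e_n(z)|.$$
The claim now follows from (3). ∎

We need a version of the inequality of Freedman (1975) that tolerates discretization.

**Lemma 3.** Fix a function $F_0$ on $\mathcal S$ whose values lie in an interval of length $r$, and let $0<\theta\le1/r$. Let $\eta_i\in[-1,1]$ be determined before $s_i'$ is drawn. With probability at least $1-e^{-\iota}$, for every initial segment of steps and every $F$ whose values lie in an interval of length $r$,
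$$\sum_i\eta_i\big(PF(z_i)-F(s_i')\big)\le\theta\sum_i\eta_i^2\operatorname{Var}_{z_i}(F)+\frac\iota\theta+3\|F-F_0\|_\infty\sum_i|\eta_i|.$$

*Proof.* Since $e^x\le1+x+x^2$ for $|x|\le1$, the process
$$\exp\Big(\theta\sum_i\eta_i\big(PF_0(z_i)-F_0(s_i')\big)-\theta^2\sum_i\eta_i^2\operatorname{Var}_{z_i}(F_0)\Big)$$
is a supermartingale. Ville's inequality gives the claim for $F=F_0$.

Replacing $F_0$ by $F$ changes the left side by at most $2\|F-F_0\|_\infty\sum_i|\eta_i|$. The standard deviations of $F$ and $F_0$ differ by at most $\|F-F_0\|_\infty$ and add up to at most $r$. Hence $\theta\operatorname{Var}_z(F_0)\le\theta\operatorname{Var}_z(F)+\|F-F_0\|_\infty$. ∎

For the rest of this subsection, once $t,n,u$ are fixed, sums run over the blocks of $\mathcal I_{t,n}$ or over their steps. Write $\sigma=\sigma_n$, $J=J_{t,n}(u)$ and $c_I=\max_{i\in I}c_i=\chi'(|u|_I/\sigma)$. Then
$$\sum_Ic_I^2\le2J,\qquad\frac1\sigma\sum_i\alpha_iu(z_i)\ge J.\tag{7}$$
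The first inequality holds because $(\chi')^2\le2\chi$. For the second, each block contributes a right Riemann sum of the nondecreasing function $\chi'$ over $[0,|u|_I/\sigma]$.

There are at most $T2^j/w_n$ blocks, each of size at most $w_n$, and $T2^jW_j\le NH$. This and the Cauchy–Schwarz inequality give
$$\sum_I\Big(\frac{\varepsilon|I|}\sigma\Big)^2\le\xi,\qquad\frac\varepsilon\sigma\sum_ic_i\le\sqrt{2\xi J}.\tag{8}$$

For a candidate $q$, let $\mathcal E_t(q)=\max_{m\in[H]}J_{t,m}(\Delta_m)$. This quantity is finite.

**Lemma 4 (Uniform noise bound).** With probability at least $1-\delta/2$, for all $t\in[T]$, $n\in[H]$, $u\in\mathcal U$ and $q\in\mathcal F$,
$$|Z|\le\frac14J+\frac1{16}\mathcal E_t(q)+\beta,\qquad\text{where }Z=\frac1\sigma\sum_i\alpha_i\big(Pf_n(z_i)-f_n(s_i')\big).$$

*Proof.* **Discretization.** For fixed $n$, the functions $f_n$ and $\Psi_n$ depend only on $q_{n-1}$ and, if $n$ is not a root, on $q_{n^--1}$. Partition $\mathcal F$ into at most $|\mathcal N|^2$ cells according to the net points approximating these components. The component $q_0=0$ needs no approximation. Within a cell, $v_{n-1}$ varies by at most $2\varepsilon$, $f_n$ by at most $4\varepsilon$, and $\Psi_n$ by at most $16\varepsilon$. Fix one representative per cell.

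For each $n$, $u$ and cell, apply Lemma 3 three times, with weight zero outside the band of $n$:

- to the representative's $f_n/\sigma$, with weights $\alpha_i$ and with weights $-\alpha_i$, taking $r=1$ and $\theta=1/(576L)$;
- to the representative's $\Psi_n$, with weights $c_i^2$, taking $r=4$ and $\theta=1/64$.

The total failure probability is at most $3H|\mathcal N|^6e^{-\iota}=\delta/2$.

Let $\Sigma=\sum_ic_i^2\nu_n(z_i)$. Using (8), $\sigma\le1$ and $\operatorname{Var}_z(\Psi_n)\le32\nu_n(z)$, we obtain for every candidate
$$|Z|\le\frac\Sigma{576L}+576L\iota+12\sqrt{2\xi J},\tag{9}$$
$$\sum_ic_i^2\big(P\Psi_n(z_i)-\Psi_n(s_i')\big)\le\frac\Sigma2+64\iota+48\sqrt{2\xi J}.\tag{10}$$

**Telescoping.** Within a block, $s_i'=s_{i+1}$ for consecutive steps. Let $s_I'$ be the state reached after the last step of $I$, and read $c_{i-1}$ as zero at its first step. Since $c_i$ is nondecreasing,
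$$\sum_{i\in I}c_i^2\big(\Psi_n(s_i')-\Psi_n(s_i)\big)=\sum_{i\in I}(c_i^2-c_{i-1}^2)\big(\Psi_n(s_I')-\Psi_n(s_i)\big)\le4c_I^2.$$
Also $\sum_{i\in I}6c_i^2/W_j\le6c_I^2$. By (7), these two terms together contribute at most $20J$ over all blocks.

**Bellman errors.** Let $m\in\operatorname{anc}(n)$. The blocks of $\mathcal I_{t,n}$ refine those of $\mathcal I_{t,m}$. The function $(x-1)_+$ is superadditive on $[0,\infty)$ and is at most $\chi(x/\sigma_m)$. Hence
$$\sum_ic_i^2|\Delta_m(z_i)|\le\sum_Ic_I^2+\sum_I\big(|\Delta_m|_I-1\big)_+\le2J+J_{t,m}(\Delta_m)\le2J+\mathcal E_t(q).$$

**Conclusion.** Multiply the inequality of Lemma 1 at $z_i$ by $c_i^2$ and sum. By (10) and the two preceding steps,
$$\Sigma\le\frac\Sigma2+64\iota+48\sqrt{2\xi J}+20J+8L\big(2J+\mathcal E_t(q)\big).$$
Therefore
$$\Sigma\le128\iota+96\sqrt{2\xi J}+72LJ+16L\,\mathcal E_t(q).$$
Substituting in (9) gives
$$|Z|\le\frac J8+\frac{\mathcal E_t(q)}{36}+577L\iota+13\sqrt{2\xi J}.$$
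Finally, $13\sqrt{2\xi J}\le J/8+676\xi$. ∎

**Proof of Theorem 1.** Work on the event of Lemma 4. The statistic in (4) equals $\sigma^{-1}\sum_i\alpha_i\Delta_n(z_i)+Z$. For $q^\star$, all $\Delta_n$ vanish and $\mathcal E_t(q^\star)=0$, which proves (a).

For (b), let $q\in\mathcal C_t$ and $\mathcal E=\mathcal E_t(q)$. For each $n$, choose $u\in\mathcal U$ with $\|u-\Delta_n\|_\infty\le4\varepsilon$. By (4), (7), (8) and Lemma 4,
$$J-4\sqrt{2\xi J}-\frac J4-\frac{\mathcal E}{16}-\beta\le\frac J4+\beta.$$
Since $4\sqrt{2\xi J}\le J/4+32\xi$, it follows that
$$J\le\mathcal E/4+8\beta+128\xi.\tag{11}$$

For $x,y\ge0$, we have $\chi(x+y)\le\chi(x)+\chi'(x)y+y^2/2\le2\chi(x)+y^2$. Together with (8) and (11), this gives
$$J_{t,n}(\Delta_n)\le2J+16\xi\le\mathcal E/2+16\beta+272\xi.$$
Maximizing over $n$ yields $\mathcal E\le32\beta+544\xi\le33\beta$. Then (11) gives $J\le17\beta$. ∎

### B.2 Regret analysis of MTE-RL

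A superscript $t$ marks quantities built from $q^t$. Let
$$Y_t=\sum_{h=1}^H\big|e^t_{H+1-h}(s_h^t,a_h^t)\big|,$$
and let $\mathbb E_t$ denote expectation given the history up to the choice of $q^t$.

**Lemma 5 (Gap between promised and actual values).** We have $v_H^t(s_1^t)-V_1^{\pi^t}(s_1^t)\le2\,\mathbb E_t\min\{1,Y_t\}$.

*Proof.* Put $\Gamma_h=v^t_{H+1-h}-V_h^{\pi^t}$. Then $\Gamma_h\le1$ and $\Gamma_{H+1}=0$. Since $\pi^t$ is greedy,
$$\Gamma_h(s_h^t)=e^t_{H+1-h}(s_h^t,a_h^t)+P\Gamma_{h+1}(s_h^t,a_h^t).$$
Let $\tau$ be the first step at which the running sum defining $Y_t$ exceeds one, with $\tau=H+1$ if there is none. Optional stopping gives
$$\Gamma_1(s_1^t)=\mathbb E_t\Big[\sum_{h<\tau}e^t_{H+1-h}(s_h^t,a_h^t)+\Gamma_\tau(s_\tau^t)\Big].$$
The sum is at most $\min\{1,Y_t\}$. The last term is at most $\mathbf 1\{Y_t>1\}\le\min\{1,Y_t\}$. ∎

**Lemma 6 (Sum of Bellman errors).** On the event of Theorem 1,
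$$\sum_{t=1}^T\min\{1,Y_t\}\le12L^2\sqrt{\rho\beta\gamma_NT}.$$

*Proof.* Let $I(t,m)$ be the block of episode $t$ whose number of remaining steps lies in $[m,m+w_m)$. Let $u_m^t$ be the function that Theorem 1(b) provides for $q^t$ and $m$. Each step lies in at most $L$ of the blocks $I(t,m)$, so (3) gives
$$Y_t\le\sum_{m=1}^H|u_m^t|_{I(t,m)}+4LH\varepsilon.\tag{12}$$
Fix a scale $(j,w)$ and put $\sigma^2=w/W_j$. From now on, $m$ ranges over the at most $2^j/w$ indices of this scale, whose blocks are disjoint. Let $X_t=\sum_m|u_m^t|_{I(t,m)}$.

**Embedding the blocks.** Define
$$x_m^t=\frac1\sigma\sum_{i\in I(t,m)}\operatorname{sgn}\big(u_m^t(z_i)\big)\,\phi(z_i)\in\mathcal H_\phi.$$
Then $\langle u_m^t,x_m^t\rangle=|u_m^t|_{I(t,m)}/\sigma$, while $|\langle u,x_m^t\rangle|\le|u|_{I(t,m)}/\sigma$ for every $u\in\mathcal H_\phi$. Set $\Lambda_1=\lambda H\,\mathrm I$ and
$$y_t=\sum_m\|x_m^t\|^2_{\Lambda_t^{-1}},\qquad\omega_t=\min\{1,(35\beta y_t)^{-1/2}\},\qquad\Lambda_{t+1}=\Lambda_t+\omega_t\sum_mx_m^t\otimes x_m^t.$$

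**From the Huber loss to an ellipsoid.** Fix $u=u_m^t$. We show by induction that $\|u\|^2_{\Lambda_\tau}\le35\beta$ for all $\tau\le t$. First,
$$\|u\|^2_{\Lambda_1}\le16\lambda Hb^2\le\xi\le\beta.$$
Suppose the claim holds at every $\tau'<\tau$. Then each number $p=|\langle u,x^{\tau'}_{m'}\rangle|$ is at most $\sqrt{35\beta y_{\tau'}}$, so $\omega_{\tau'}p\le1$. Consequently,
$$\omega_{\tau'}p^2\le\min\{p,p^2\}\le2\chi(p)\le2\chi\big(|u|_{I(\tau',m')}/\sigma\big).$$
Summing over $\tau'$ and $m'$ gives $\|u\|^2_{\Lambda_\tau}\le\beta+2J_{t,m}(u)\le35\beta$.

By the Cauchy–Schwarz inequality and $2^j/W_j\le\rho$,
$$X_t=\sigma\sum_m\langle u_m^t,x_m^t\rangle\le\sigma\sqrt{35\beta}\,\sqrt{(2^j/w)\,y_t}\le\sqrt{35\rho\beta y_t}.\tag{13}$$

**The potential.** A block has at most $w$ steps, so
$$x_m^t\otimes x_m^t\preceq W_j\sum_{i\in I(t,m)}\phi(z_i)\otimes\phi(z_i).$$
Since $W_j\le H$, we get $\log\det(\Lambda_1^{-1}\Lambda_{T+1})\le2\gamma_N$. Also $\det(\mathrm I+A)\ge1+\operatorname{tr}A$ for positive semidefinite $A$ of finite rank. Hence
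$$\sum_t\min\{1,\omega_ty_t\}\le2\sum_t\log(1+\omega_ty_t)\le4\gamma_N.$$

We claim that $\min\{1,35\beta y_t\}\le35\beta\min\{1,\omega_ty_t\}$. If $35\beta y_t\le1$, the two sides are equal. Otherwise $\omega_ty_t\ge1/(35\beta)$, so the right side is at least one. With (13) and $\rho\ge1$, we conclude that
$$\sum_t\min\{1,X_t\}\le\sqrt{\rho T\sum_t\min\{1,35\beta y_t\}}\le\sqrt{140\rho\beta\gamma_NT}.$$

Sum this over the at most $L^2$ scales in (12). The remaining term is $4LN\varepsilon=4L\sqrt{\xi T}\le4L\sqrt{\beta T/700}$, and $\sqrt{140}+4/\sqrt{700}<12$. ∎

**Proof of Theorem 2.** On the event of Theorem 1, $V_1^\star(s_1^t)\le v_H^t(s_1^t)+1/T$. By Lemma 5 and the Azuma–Hoeffding inequality, outside a further event of probability $\delta/2$,
$$\frac{\mathcal R(N)}D\le1+2\sum_t\min\{1,Y_t\}+\sqrt{2T\log(2/\delta)}.$$
The first and last terms add up to at most $\sqrt{\beta T}$, so Lemma 6 proves (5).

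For $D=H$, we have $b=B/H$, $\iota=\tilde O(\gamma_N)$ and $\xi\le32\lambda B^2\gamma_N/H+2$. Thus $H\beta=\tilde O\big(\gamma_N(H+\lambda B^2)\big)$. With $\rho=1$, the right side of (5) equals $25L^2\sqrt{H\beta\gamma_NN}$, which gives the second claim. ∎

**Proof of Corollary 1.** The nonnegative functions $q_n^\star-q_{n-1}^\star$ lie in $E=\operatorname{span}(R_0,\mathcal H_\phi)$, a space of bounded functions of dimension $k\le d+1$. Fix a basis of $E$. Choose $\bar z_1,\dots,\bar z_k$ whose evaluation matrix has absolute determinant at least half the supremum over all such choices. Cramer's rule gives $\|g\|_\infty\le2\sum_l|g(\bar z_l)|$ for all $g\in E$.

Since $\mathcal T$ is nonexpansive, $\|q_n^\star-q_{n-1}^\star\|_\infty$ is nonincreasing in $n$. Hence
$$n\|q_n^\star-q_{n-1}^\star\|_\infty\le\sum_{m\le n}\|q_m^\star-q_{m-1}^\star\|_\infty\le2\sum_lq_n^\star(\bar z_l)\le2(d+1).$$
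Let $\rho$ be the least power of two that is at least $2(d+1)$. With $\lambda=1/(HB^2)$, both $\gamma_N$ and $\beta$ are $\tilde O(d)$, and (5) applies. ∎

### B.3 Regret analysis under model misspecification

**Proof of Theorem 3.** The preceding proofs use only three facts about $\mathcal G$ and $\varepsilon$: closure under $\mathcal T$, the covering property in Lemma 2, and $\xi\ge16\lambda Hb^2$. Under Assumption 2, all three hold for $\mathcal G_\zeta$ and $\varepsilon+\zeta/H$, with the same net $\mathcal N$. So (5) holds with $D=H$, $\rho=1$ and
$$H\xi\le3\big(N\zeta^2+16\lambda B^2\gamma_N+H\big).$$
For $\lambda=H/B^2$, this gives $H\beta=\tilde O(H\gamma_N+N\zeta^2)$. Substituting in $25L^2\sqrt{H\beta\gamma_NN}$ proves the claim. ∎

### B.4 Proof of Theorem 4

We give one family of instances for each term, both with $R_0=R$. The larger of the two lower bounds implies the theorem.

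**The statistical term.** Let $k=d-3$, $\mathcal A=\{-1,1\}^k$ and $\kappa=\min\{1/(4k),1/(8\sqrt T)\}$. There is an initial state $s_0$ and two absorbing states $s_+,s_-$. The reward is one at $s_+$ and zero elsewhere. For an unknown $\theta\in\{-1,1\}^k$, put
$$P(s_\pm\mid s_0,a)=\tfrac12\pm\kappa\langle\theta,a\rangle\in[\tfrac14,\tfrac34].$$
Let $\phi(s_0,a)=(1/\sqrt2,\ a/\sqrt{2k},\ 0,\ 0)$, and give $s_+$ and $s_-$ the last two unit vectors as features. Writing $f_\pm=f(s_\pm)$, the function $Pf$ has coefficient vector
$$\Big(\frac{f_++f_-}{\sqrt2},\ \ \sqrt{2k}\,\kappa(f_+-f_-)\theta,\ \ f_+,\ \ f_-\Big).$$
Its norm is at most $2\|f\|_\infty$. So this is a linear MDP, and Assumption 2 holds for every $\zeta\ge0$.

Each coordinate in which the first action differs from $\theta$ costs $2\kappa(H-1)$. Flipping one coordinate of $\theta$ changes the law of the whole interaction by Kullback–Leibler divergence at most $\frac{16}3(2\kappa)^2T\le\frac13$. By Pinsker's inequality, the total variation distance is below $1/2$.

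For uniformly random $\theta$, each coordinate is therefore wrong in each episode with probability at least $1/4$. Hence, for some $\theta$,
$$\mathbb E\,\mathcal R(N)\ge\tfrac12\kappa k(H-1)T\ge\frac{H-1}{16}\min\{T,k\sqrt T\}.$$
This is at least an absolute constant times $\min\{N,d\sqrt{HN}\}$.

**The misspecification term.** Let $\mathcal A=[2N]$ and $\eta=\sqrt{5\log(2N)/(d-1)}$. Hoeffding's inequality for random sign vectors and a union bound give unit vectors $x_a\in\mathbb R^{d-1}$ with $|\langle x_a,x_{a'}\rangle|\le\eta$ for all $a\ne a'$.

The states are $0$ and $1$, the initial state is $0$, and
$$R(s,a)=s,\qquad\phi(s,a)=(1,x_a)/\sqrt2.$$
Put $p=\min\{1,\zeta/(3\eta)\}$. For an unknown action $a^\star$, let $P(1\mid s,a)=p\,\mathbf 1\{a=a^\star\}$.

Take $q\in\mathcal G_\zeta\cup\{0\}$ with values in $[0,H]$, and let $v=\max_aq(\cdot,a)$. The features do not depend on the state, so $|v(1)-v(0)|\le1+2\zeta\le3$. Thus $Pv$ is within $3p\eta\le\zeta$ of the linear function with coefficient vector
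$$\sqrt2\,\big(v(0),\ p\,(v(1)-v(0))\,x_{a^\star}\big).$$
This vector has norm at most $2H$, so Assumption 2 holds.

Until the agent plays $a^\star$, it sees only state $0$. It tries at most $N$ of the $2N$ actions, so a uniformly random $a^\star$ is never played with probability at least $1/2$. Every step $h<H$ at which another action is played contributes $p$ to the expected regret. Hence, for some $a^\star$,
$$\mathbb E\,\mathcal R(N)\ge\tfrac12p(H-1)T\ge pN/4.$$
This is at least an absolute constant times $\min\{N,\ \zeta N\sqrt{d/\log(2N)}\}$. ∎
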